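\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{cite}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Minimax Rates for Detecting and Estimating the Learnability of Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three tasks are compared for single-hidden layer ReLU nets of arbitrary width and bounded weight norms, given $n$ bounded labels at standard Gaussian inputs in $\mathbb{R}^d$. They are to learn a good net, to estimate the error of the best net, and to detect that the best net explains any of the variance. For linear predictors the last two are known to be much easier than the first. For nets with $\log n\le d\le n$, the detection threshold and the minimax excess risk are shown to have the same order $\kappa^{-3/4}(d\log(1+\kappa)/n)^{1/2}$, where $\kappa=1+\log n/\log(ed/\log n)$. Detection is easier than learning by a diverging factor if and only if $d=o(\log n)$. The minimax rate for estimating the error of the best net is found to within universal constants in every dimension $d\ge2$. It is $n^{-1/2}$ if and only if $d=O((\log n)^{3/2}/(\log\log n)^{5/2})$. Consequences are given for semiparametric estimation and for sigmoidal and deep nets. The lower bounds come from random sparse sums of nearly orthogonal ridge functions of small variation.
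\end{abstract}

\section{Introduction}

Before collecting enough data to fit a model, one would like to know how well the model could possibly do. For linear regression this can be found out from a sample far too small for fitting. Kong and Valiant \cite{KV} call the task estimating learnability, and they ask how far the phenomenon extends to other model classes. We answer this question for norm-bounded neural nets with Gaussian inputs.

Let $(z)_+=\max\{z,0\}$ be the ReLU activation, and consider the dictionary of ridge functions
\begin{equation}\label{eq:dict}
\D=\{x\mapsto (w\cdot x-b)_+:\ \|w\|_2\le1,\ |b|\le1\}.
\end{equation}
Write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L_2(\gamma)$, where $\gamma$ is the standard Gaussian measure. Let $\F$ be the closed convex hull of $\D\cup(-\D)$ in $L_2(\gamma)$. It consists of the single-hidden layer nets of any width whose outer weights have $\ell_1$ norm at most one, together with their limits. It contains the constants in $[-1,1]$, and its members have norm at most $\sqrt2$.

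We observe $n$ independent pairs $(X_i,Y_i)$ from a law $P$, about which it is known only that $X\sim N(0,I_d)$ and $|Y|\le1$. The regression function $\eta(x)=\E[Y|X=x]$ need not belong to $\F$. With $L(f)=\E(Y-f(X))^2$, the best error in the class and the amount that the class explains are
\begin{equation}\label{eq:Q}
L^*=\min_{f\in\F}L(f),\qquad Q=\E Y^2-L^*=\max_{f\in\F}\{2\ip{\eta}{f}-\|f\|^2\}.
\end{equation}
If $\eta\in\F$, then $Q=\|\eta\|^2$ and $L^*$ is the noise variance. The minimax risks for learning and for estimating learnability are
\begin{equation}\label{eq:risks}
R_{n,d}=\inf_{\hat f}\sup_P\E[L(\hat f)-L^*],\qquad A_{n,d}=\inf_{\hat L}\sup_P\E|\hat L-L^*|,
\end{equation}
where $\hat f$ is not required to be a net. The detection threshold $S_{n,d}$ is the infimum of those $\rho>0$ for which some test satisfies
\begin{equation}\label{eq:test}
\sup_{P:\,\eta=0}\mathbb{P}(\text{reject})+\sup_{P:\,Q\ge\rho}\mathbb{P}(\text{accept})\le\tfrac13,
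\end{equation}
an empty supremum being zero. All three quantities are on the scale of squared error and are at most one. Throughout, $n\ge3$ and $d\ge2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants unless we say otherwise.

For linear predictors and $d\le n$, the excess risk of learning has order $d/n$. The detection threshold is only $\sqrt d/n$ \cite{ITV}, and the best error can be estimated to within
\begin{equation}\label{eq:linear}
\tfrac{\sqrt d}{n}+\tfrac1{\sqrt n},
\end{equation}
see \cite{Dicker}, \cite{VG}, \cite{KV}. Thus order $\sqrt d$ observations reveal whether a model with $d$ parameters is worth fitting. Detection is also easier than learning by a power of $n$ for the classical smoothness classes \cite{IS}, \cite{LS}. In property testing, savings over the sample size of learning go back to \cite{KR}. Limits to such savings are proved in \cite{BFH} for Boolean classes under a worst-case input distribution.

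For nets, the learning problem has been studied at length. Bounds of order $(d/n)^{1/2}$, apart from logarithms, are given in \cite{Barron94}, \cite{BM}, \cite{Bach}. On a bounded domain of fixed dimension the rate is
\begin{equation}\label{eq:fixed}
n^{-(d+3)/(2d+3)},
\end{equation}
again apart from logarithms and with constants that depend on $d$ \cite{PN}, \cite{SX}. Lower bounds that are explicit in $d$ are obtained in \cite{KB} for sinusoidal, sigmoidal and polynomial nets with $\ell_1$ constrained inner weights. Bayes-optimal learning of wide random nets is studied in \cite{MTMKZ}, \cite{NB}.

Less is known about the other two tasks. Tests built on the class $\F$ are proposed in \cite{PCGT}, and uniform convergence gives $S_{n,d},A_{n,d}\lesssim(d/n)^{1/2}$. In the other direction, hiding a single ridge function, as in the second moment analysis of phase retrieval \cite{MM}, leads to lower bounds of order $d/n$. At $d=\sqrt n$ this leaves anything between $n^{-1/2}$ and $n^{-1/4}$. We know of no earlier determination of either rate in growing dimension, nor of the detection rate in fixed dimension.

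We show that the saving seen in \eqref{eq:linear} is absent for nets. Once $d\ge\log n$, detecting any signal is as hard as learning it, to within a universal constant, and $\log n$ is the exact order of the dimension at which this begins. We also determine $A_{n,d}$ with no logarithmic gap.

Our lower bounds use a construction of Klusowski and Barron \cite{KB}. They pack a class of nets with sparse sums of nearly orthogonal ridge functions, get near orthogonality from high Hermite degree, and pass between activations through the variation of the ridge profile. Their Hermite construction bounds the largest correlation between ridge functions, which takes degree of order $\log n$. We bound an exponential moment of the correlation instead. This permits degree $\kappa$, and it controls the likelihood ratio of a mixture as well as a packing number. We also need a profile whose variation has the least possible order for its degree. Ridge functions with vanishing low-order Hermite coefficients are familiar from statistical query lower bounds \cite{DKS}, \cite{DKKZ}. Sparse priors, and the pairing of a quadratic statistic with a maximum or threshold statistic, are standard for $\ell_p$ bodies in an orthonormal basis \cite{IS}, \cite{LS}, \cite{Baraud}, \cite{CL}.

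\section{Results for high-dimensional inputs}

The main result concerns $d\ge\log n$. It is expressed through
\begin{equation}\label{eq:kappa}
\kappa=1+\frac{\log n}{\log(ed/\log n)},\qquad r_{n,d}=\kappa^{-3/4}\Big(\frac{d\log(1+\kappa)}{n}\Big)^{1/2}.
\end{equation}
Roughly, $\kappa$ is the degree at which the number of monomials in $d$ variables reaches a fixed power of $n$. It satisfies $\kappa\le1+\log n\le2d$. It stays bounded when $d$ is at least a fixed power of $n$, and then $r_{n,d}$ has order $(d/n)^{1/2}$.

\begin{theorem}\label{thm:high}
If $\log n\le d\le n$, then
\begin{equation}\label{eq:high}
S_{n,d}\asymp R_{n,d}\asymp r_{n,d},\qquad A_{n,d}\asymp r_{n,d}+n^{-1/2}.
\end{equation}
The lower bounds hold even if it is known that $Y\in\{-1,1\}$ and $\eta\in\F$.
\end{theorem}

The three quantities are nonincreasing in $n$, so the case $n=d$ shows that all are of order one when $d>n$.

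The proof rests on five lemmas, three for the lower bounds and two for the upper bounds. The first builds a ridge profile that is a narrow bump and yet has no Hermite component of low degree. The localization comes from slowly varying coefficients, as for the Hermite kernels of \cite{PX}.

\begin{lemma}\label{lmm:profile}
There is a universal $c_0\in(0,1]$ such that, for each integer $k\ge1$ and with $a_k=c_0k^{-3/4}$, there are functions $g_b:\mathbb{R}\to\mathbb{R}$, $b\in[-1,1]$, with the following properties.
\begin{enumerate}[(i)]
\item In the one-dimensional space $L_2(\gamma)$, $g_b$ has norm one and is orthogonal to all polynomials of degree less than $2k$.
\item For each unit vector $w$, the function $x\mapsto2a_kg_b(w\cdot x)$ belongs to $\F$ and is bounded in absolute value by $1/2$.
\item For each $h\in L_2(\gamma)$, $\int_{-1}^1\ip{g_b}{h}^2\,db\lesssim k^{-1/2}\|h\|^2$.
\end{enumerate}
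\end{lemma}

\begin{proof}
Here $\|\cdot\|_{L_p}$ refers to Lebesgue measure on $\mathbb{R}$. Let $p_j$ be the orthonormal polynomials for the weight $e^{-t^2}$. The Hermite functions $\psi_j=p_je^{-t^2/2}$ are orthonormal for Lebesgue measure and satisfy
\begin{equation*}
\sqrt2\,t\psi_j=\sqrt j\,\psi_{j-1}+\sqrt{j+1}\,\psi_{j+1},\qquad\psi_j''=(t^2-2j-1)\psi_j.
\end{equation*}
Suppose that $(e_j)$ vanishes outside $k<j<3k$, with $|e_j|\le M$ and $|e_{j+1}-e_j|\le M/k$. For $H=\sum_j(-1)^je_j\psi_{2j}$ we have
\begin{equation*}
\sqrt2\,tH=\sum_j(-1)^j\big(\sqrt{2j+1}\,e_j-\sqrt{2j+2}\,e_{j+1}\big)\psi_{2j+1}.
\end{equation*}
At most $2k$ of these coefficients are nonzero, and each is $O(Mk^{-1/2})$. Hence
\begin{equation}\label{eq:local}
\|H\|_{L_2}\lesssim Mk^{1/2},\qquad\|tH\|_{L_2}\lesssim M,\qquad\|H\|_{L_1}\lesssim Mk^{1/4},
\end{equation}
where the last bound follows from the first two by the Cauchy--Schwarz inequality with weight $1+kt^2$.

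Put $\tau_j=k^{-1/2}(1-|j-2k|/k)_+$ and $g=\sum_j(-1)^j\tau_j\psi_{2j}$. Then $2/3\le\|g\|_{L_2}^2\le1$, and \eqref{eq:local} gives $\|tg\|_{L_2}\lesssim k^{-1/2}$ and $\|g\|_{L_1}\lesssim k^{-1/4}$. Also $g''=t^2g-H$, where $H$ has coefficients $e_j=(4j+1)\tau_j$, for which $M=17\sqrt k$ is admissible. So $\|H\|_{L_1}\lesssim k^{3/4}$, and $\|g'\|_{L_2}^2=-\int gg''\le\int gH\lesssim k$.

Now define
\begin{equation*}
\tilde g_b(t)=g(2(t-b))\chi_b(t),\qquad\chi_b(t)=\exp\{t^2/2-2(t-b)^2\}.
\end{equation*}
With $s=2(t-b)$ we have $\tilde g_b(t)e^{-t^2/2}=g(s)e^{-s^2/2}$. This is a combination of the functions $p_{2j}(s)e^{-s^2}$ with $j>k$, so it integrates to zero against every polynomial of degree less than $2k$. Uniformly in $|b|\le1$, the function $\chi_b$ and its first two derivatives are $O(e^{-t^2})$, and $\chi_b$ is bounded away from zero on each bounded interval. Since $\|tg\|_{L_2}\lesssim1$, half of $\int g^2$ comes from a fixed bounded interval. Thus $\|\tilde g_b\|\asymp1$, and $g_b=\tilde g_b/\|\tilde g_b\|$ satisfies (i).

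For (ii), the product rule gives
\begin{equation*}
\int(1+|t|)|g_b''(t)|\,dt\lesssim\|H\|_{L_1}+\|g'\|_{L_2}+\|g\|_{L_2}\lesssim k^{3/4}.
\end{equation*}
We have $g_b(w\cdot x)=\int(w\cdot x-t)_+g_b''(t)\,dt$, and $(w\cdot x-t)_+/(1+|t|)$ is in $\D$. Moreover $\sup|g_b|\lesssim(\|g\|_{L_2}\|g'\|_{L_2})^{1/2}\lesssim k^{1/4}$. So (ii) holds for small enough $c_0$.

For (iii), note that $|\ip{g_b}{h}|\lesssim\int|g(2(t-b))|\,|h(t)|e^{-t^2/4}\,dt$. By Young's convolution inequality, the $L_2(db)$ norm of the right side is at most a constant times $\|g\|_{L_1}\|h\|\lesssim k^{-1/4}\|h\|$.
\end{proof}

Define a random ridge function of unit norm by
\begin{equation}\label{eq:G}
G(x)=\varepsilon\,g_B(W\cdot x),
\end{equation}
where $\varepsilon$, $B$ and $W$ are independent and uniform on $\{-1,1\}$, $[-1,1]$ and the unit sphere. The next lemma says that two independent copies are nearly orthogonal in a strong sense.

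\begin{lemma}\label{lmm:corr}
For a large enough universal constant $C_0$, put
\begin{equation*}
\lambda_k=\tfrac{d-1}{8}\log(1+\min\{k,d\}),\qquad\Delta_k=\min\big\{\sqrt2\,(1+\tfrac{d}{16k})^{-2k},\ C_0(\tfrac dk)^{d/2}\big\}.
\end{equation*}
If $G'$ is an independent copy of $G$ and $K=\ip{G}{G'}$, then $\E[K^2e^{\lambda_k|K|}\mid G']\le\Delta_k$.
\end{lemma}

\begin{proof}
Let $h_j$ be the orthonormal Hermite polynomials for $\gamma$. For unit vectors $w,w'$, the mean of $h_i(w\cdot X)h_j(w'\cdot X)$ is $(w\cdot w')^j$ if $i=j$ and zero otherwise. So $K=\pm\ip{g_B}{h}$, where $h=\sum_{j\ge2k}(W\cdot W')^j\ip{g_{B'}}{h_j}h_j$. With $U=(W\cdot W')^2$ we have $\|h\|\le U^k$. Parts (i) and (iii) of Lemma~\ref{lmm:profile} give
\begin{equation}\label{eq:K}
|K|\le U^k,\qquad\E[K^2\mid W,G']\lesssim k^{-1/2}U^{2k}.
\end{equation}
Whatever the value of $W'$, the variable $U$ has density $u^{-1/2}(1-u)^{p-1}/\mathrm{B}(\frac12,p)$ on $(0,1)$, where $p=(d-1)/2$ and $\mathrm{B}$ is the beta function.

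For the first bound, use $-\log(1-U)\ge\sum_{j=1}^kU^j/j\ge U^k\log(1+k)$ to get
\begin{equation*}
\E e^{2\lambda_kU^k}\le\E(1-U)^{-p/2}=\mathrm{B}(\tfrac12,\tfrac p2)/\mathrm{B}(\tfrac12,p)\le2.
\end{equation*}
The last step holds because $z\mathrm{B}(\frac12,z)=\sqrt\pi\,\Gamma(z+1)/\Gamma(z+\frac12)$ increases with $z$. Also $\E U^{4k}=\prod_{i=0}^{4k-1}\frac{2i+1}{2i+d}\le(1+\frac d{16k})^{-4k}$. The Cauchy--Schwarz inequality now bounds $\E[U^{2k}e^{\lambda_kU^k}]$ by the first entry of the minimum. This part uses only property (i) of the profile.

For the second bound, put $s=k(1-u)$, so that $u^k\le e^{-s}$. Concavity of the logarithm gives $e^{-s}\log(1+d)\le\log(1+de^{-s})\le\log(1+d/s)$, and therefore
\begin{equation*}
e^{\lambda_ku^k}\le(1+d/s)^{p/4}\le(d/s)^{p/4}e^{s/8}.
\end{equation*}
Since $u^{2k-1/2}\le e^{-3s/2}$ and $\mathrm{B}(\frac12,p)\ge1/p$,
\begin{equation*}
\E[U^{2k}e^{\lambda_kU^k}]\le p\,k^{-p}d^{p/4}\int_0^\infty s^{3p/4-1}e^{-s}\,ds=\tfrac43k^{-p}d^{p/4}\Gamma(\tfrac{3p}4+1)\le\tfrac43(d/k)^p.
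\end{equation*}
Here we used $\Gamma(z+1)\le d^z$ for $0<z\le d$. The second inequality in \eqref{eq:K} supplies a further factor $k^{-1/2}\le(d/k)^{1/2}$.
\end{proof}

Sparse sums of copies of $G$ now give all three lower bounds.

\begin{lemma}\label{lmm:lower}
We always have $A_{n,d}\gtrsim n^{-1/2}$. If $\Delta_k\le1/3200$ and $\rho_k=\min\{a_k^2,\,a_k(\lambda_k/n)^{1/2}\}$, then
\begin{equation*}
\min\{S_{n,d},A_{n,d}\}\gtrsim\min\Big\{\rho_k,\frac1{n\sqrt{\Delta_k}}\Big\},\qquad R_{n,d}\gtrsim\min\Big\{\rho_k,\frac1{n\Delta_k}\Big\}.
\end{equation*}
These bounds hold over the laws with $Y\in\{-1,1\}$ and $\eta\in\F$.
\end{lemma}

\begin{proof}
For $f\in\F$ with $|f|\le1$, let $P_f$ be the law with $Y\in\{-1,1\}$ and $\eta=f$. Its density with respect to $P_0$ is $1+yf(x)$. Under $P_f$ we have $Q=\|f\|^2$, $L^*=1-\|f\|^2$ and $L(\hat f)-L^*=\|\hat f-f\|^2$. The two-point method \cite{Tsybakov}, applied to the constant functions $1/2$ and $1/2+1/(10\sqrt n)$, gives $A_{n,d}\gtrsim n^{-1/2}$ and $R_{n,d}\gtrsim1/n$.

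Fix $0<\rho\le\rho_k$. Put $m=\lceil n\rho/\lambda_k\rceil$ and $\alpha=(\rho/m)^{1/2}$, and let
\begin{equation*}
f=\alpha\sum_{i=1}^mG_i,
\end{equation*}
where the $G_i$ are independent copies of \eqref{eq:G}. Then $n\alpha^2\le\lambda_k$ and $(\alpha m)^2\le n\rho^2/\lambda_k+\rho\le2a_k^2$. By Lemma~\ref{lmm:profile}(ii), $f\in\F$ and $|f|\le1/2$.

The rare configurations in which many $G_i$ are aligned would dominate a second moment calculation, so we remove them. Let $G'$ be one more independent copy, and set $M(f)=\E[e^{n\alpha\ip{f}{G'}}\mid f]$. By the symmetry of $G'$, $M(f)\ge1$. By the symmetry of the $G_i$, the inequality $\cosh z\le1+z^2e^{|z|}/2$ and Lemma~\ref{lmm:corr},
\begin{equation*}
\E M(f)=\E\prod_{i=1}^m\E\big[e^{n\alpha^2\ip{G_i}{G'}}\mid G'\big]\le\exp\{mn^2\alpha^4\Delta_k/2\}.
\end{equation*}
Jensen's and Markov's inequalities show that $\log M(f)\le50mn^2\alpha^4\Delta_k$ with probability at least $0.99$. Next, the random signs make the inner products $\ip{G_i}{G_j}$, $i<j$, centered and uncorrelated. So $\|f\|^2$ has mean $\rho$ and variance at most $2\rho^2\Delta_k$, and it is within $\rho/4$ of $\rho$ with probability at least $1-32\Delta_k\ge0.99$.

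Let $\F_0$ be the set of $f$ with both properties, and let $\pi$ be the law of $f$ conditioned on $\F_0$. For an unconditioned independent copy $f'$, we have $\E[e^{n\ip{f}{f'}}\mid f]=M(f)^m$. Hence every $f\in\F_0$ satisfies
\begin{equation}\label{eq:prior}
\tfrac34\rho\le\|f\|^2\le\tfrac54\rho,\qquad\int e^{n\ip{f}{f'}}\pi(df')\le1.03\exp\{50n^2\rho^2\Delta_k\}.
\end{equation}

For detection, take $\rho=\min\{\rho_k,1/(10n\sqrt{\Delta_k})\}$. The chi-square divergence of $\int P_f^n\,\pi(df)$ from $P_0^n$ is
\begin{equation*}
\iint(1+\ip{f}{f'})^n\,\pi(df)\pi(df')-1\le1.03e^{1/2}-1<1.
\end{equation*}
The total variation distance is thus below $1/2$, and the two error probabilities of any test add up to at least $1/2$. Since $Q\ge3\rho/4$ on $\F_0$, we get $S_{n,d}\ge3\rho/4$. Applying the same fact to the test that rejects when $\hat L\le1-3\rho/8$ gives $A_{n,d}\ge3\rho/32$.

For learning, take $\rho=\min\{\rho_k,1/(400n\Delta_k)\}$. As $R_{n,d}\gtrsim1/n$, we may assume $n\rho\ge16$. By \eqref{eq:prior}, each $f\in\F_0$ has $\pi\{f':\ip{f}{f'}\ge\rho/4\}\le1.03e^{-n\rho/8}$. Greedy selection therefore gives $J\ge e^{n\rho/8}/1.03$ members $f_1,\dots,f_J$ of $\F_0$ with pairwise inner products below $\rho/4$. Their squared distances are at least $\rho$. The functions $f_j/10$ have squared distances at least $\rho/100$, and the Kullback--Leibler divergence of $P_{f_j/10}$ from $P_0$ is at most $\|f_j\|^2/100\le\rho/80$. By Fano's inequality \cite{YB}, \cite{Tsybakov}, any guess of a uniformly chosen index $j$ is wrong with probability at least
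\begin{equation*}
1-\frac{n\rho/80+\log2}{n\rho/8-\log1.03}\ge\frac12.
\end{equation*}
Thus $R_{n,d}\ge\rho/800$.
\end{proof}

The upper bounds split each neuron into a part lying in a fixed subspace and a small remainder. Approximation of the dictionary by subspaces is studied for fixed $d$ in \cite{SX}. We need constants that do not depend on $d$.

\begin{lemma}\label{lmm:space}
For each integer $k\ge1$ there is a subspace $V_k$ of $L_2(\gamma)$ that is within distance $O(k^{-3/4})$ of every member of $\D$, with
\begin{equation*}
\dim V_k\lesssim\sqrt k\,(2ed/k)^k\quad\text{if }k\le d,\qquad\dim V_k\le(C_1k/d)^{d/2}\quad\text{if }k\ge d.
\end{equation*}
All the constants, including $C_1$, are universal.
\end{lemma}

\begin{proof}
Write $\sigma_{u,\beta}(x)=(u\cdot x-\beta)_+$ for a unit vector $u$. Each member of $\D$ is a constant or is $\sigma_{u,\beta}$ times a number in $(0,1]$. For $\beta<0$ we have $\sigma_{u,\beta}=\sigma_{u,0}-\sigma_{-u,0}+\sigma_{-u,-\beta}-\beta$. We put the constants in $V_k$, so it is enough to approximate $\sigma_{u,\beta}$ for $\beta\ge0$.

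First we discretize $\beta$. If $\beta\ge\lceil\sqrt k\rceil$, then $\|\sigma_{u,\beta}\|\le e^{-\beta^2/4}\lesssim k^{-3/4}$. For $0\le j<\lceil\sqrt k\rceil$, divide $[j,j+1]$ into $\lceil2^{-j}\sqrt k\rceil$ equal intervals. This makes a grid of $O(\sqrt k)$ points. On such an interval, of length $h\le2^jk^{-1/2}$, interpolate $\sigma_{u,\beta}$ linearly in $\beta$. The error is at most $h$, and it vanishes unless $u\cdot x$ lies in the interval. Its norm is at most $h^{3/2}e^{-j^2/4}\lesssim k^{-3/4}$. So we need only treat $\beta$ in the grid.

Fix such a $\beta$ and expand in spherical harmonics \cite{DX}:
\begin{equation}\label{eq:harm}
\sigma_{u,\beta}(x)=\sum_{j\ge0}c_{j,\beta}(\|x\|_2)\,Z_j(u\cdot x/\|x\|_2).
\end{equation}
Here $Z_j(u\cdot z)$ belongs, as a function of either unit vector, to the space $\mathcal{H}_j$ of spherical harmonics of degree $j$. The terms are orthogonal in $L_2(\gamma)$. The $j$th lies in the space $c_{j,\beta}\mathcal{H}_j$, which does not depend on $u$. Let $V_k$ be spanned by the constants and by these spaces, for $\beta$ in the grid and $j\le\ell=\lfloor\min\{k,\sqrt{kd}\}\rfloor$. Then $\dim V_k\lesssim\sqrt k\binom{\ell+d-1}{\ell}$. The binomial coefficient is at most $(2ed/k)^k$ if $k\le d$ and at most $(3e\sqrt{k/d})^{d-1}$ if $k\ge d$. This gives the dimension bounds.

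It remains to bound the terms of \eqref{eq:harm} with $j>\ell$. Draw $u'$ from the spherical heat kernel centered at $u$, at time $t=1/(k(d-1))$. Averaging over $u'$ multiplies the $j$th term by $e^{-tj(j+d-2)}$. For $j>\ell$ we have $j(j+d-2)\ge\max\{j^2,j(d-1)\}\ge k(d-1)$, so the multiplier is at most $1/e$. The distance from $\sigma_{u,\beta}$ to $V_k$ is therefore at most $2\|\sigma_{u,\beta}-\E\sigma_{u',\beta}\|$.

Write $u'=u\cos\theta+v\sin\theta$, with $\theta\in[0,\pi]$ and $v$ a unit vector orthogonal to $u$. The pairs $(\theta,v)$ and $(\theta,-v)$ have the same law. Also $\E\cos\theta=e^{-1/k}$, so $\E\theta^2\lesssim1/k$. For fixed $(\theta,v)$, the variables $Z=u\cdot X$ and $Z'=v\cdot X$ are independent standard normals. Consider
\begin{equation*}
\tfrac12(Z\cos\theta+Z'\sin\theta-\beta)_++\tfrac12(Z\cos\theta-Z'\sin\theta-\beta)_+-(Z-\beta)_+.
\end{equation*}
Replacing $Z\cos\theta$ by $Z$ changes this by at most $\theta^2/2$ in norm. The result is $\frac12(|Z'\sin\theta|-|Z-\beta|)_+$, whose mean square is $O(\theta^3)$ on integrating over $Z$ first. Hence $\|\sigma_{u,\beta}-\E\sigma_{u',\beta}\|\lesssim\E\theta^{3/2}\lesssim k^{-3/4}$.
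\end{proof}

The remainders may have heavy tails, so the last lemma estimates their means by chaining clipped averages. Chaining of robust mean estimators is developed in general in \cite{BaM}.

\begin{lemma}\label{lmm:upper}
Suppose that a subspace $V$ of dimension $N\ge0$ is within distance $\delta\in(0,2]$ of every member of $\D$. With $\omega=\delta(d\log(4/\delta)/n)^{1/2}$,
\begin{equation*}
R_{n,d}\lesssim\tfrac Nn+\omega,\qquad A_{n,d}\lesssim\tfrac Nn+\omega+n^{-1/2},\qquad S_{n,d}\lesssim\tfrac{\sqrt N}n+\omega.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\Pi$ and $\Pi^\perp$ be the projections on $V$ and $V^\perp$. Put $\|h\|_\D=\sup_{\sigma\in\D}|\ip{h}{\sigma}|=\sup_{f\in\F}\ip{h}{f}$.

Consider a set of at most $e^u$ functions $\psi$ of norm at most $s$, where $u\ge1$. Clip each $\psi$ at the levels $\pm s\sqrt{n/u}$, and let $\hat\mu(\psi)$ be the sample mean of $Y$ times the clipped function. Its bias for $\ip{\eta}{\psi}$ is at most $s\sqrt{u/n}$. By Bernstein's inequality and a union bound,
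\begin{equation}\label{eq:clip}
\E\max_\psi|\hat\mu(\psi)-\ip{\eta}{\psi}|\lesssim s\sqrt{u/n}.
\end{equation}
The map from $(w,b)$ to its neuron in $L_2(\gamma)$ is $1$-Lipschitz. So for each $j\ge0$, $\D$ has a $2^{-j}\delta$-net of log-cardinality $O(d(j+\log(4/\delta)))$. If $\sigma_j$ is a point of that net nearest to $\sigma$, then
\begin{equation*}
\Pi^\perp\sigma=\Pi^\perp\sigma_0+\sum_{j\ge1}\Pi^\perp(\sigma_j-\sigma_{j-1}).
\end{equation*}
The $j$th term has norm at most $3\cdot2^{-j}\delta$ and ranges over a set of log-cardinality $O(d(j+\log(4/\delta)))$. Apply \eqref{eq:clip} at each level and add the estimates to form $\hat\nu(\sigma)$. The sum converges because the clipping levels are summable, and
\begin{equation*}
\E\sup_\sigma|\hat\nu(\sigma)-\ip{\Pi^\perp\eta}{\sigma}|\lesssim\omega,
\end{equation*}
where $\sigma$ runs over a countable dense subset of $\D$. Choose $\hat h$ from a countable dense subset of $V^\perp$ so as to minimize $\sup_\sigma|\hat\nu(\sigma)-\ip{h}{\sigma}|$ to within $\omega$. By the triangle inequality, $\zeta=\hat h-\Pi^\perp\eta$ satisfies $\E\|\zeta\|_\D\lesssim\omega$.

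Let $e_1,\dots,e_N$ be an orthonormal basis of $V$, and put $v_i=Y_i\sum_{j}e_j(X_i)e_j\in V$. The $v_i$ have mean $\Pi\eta$. Since $|Y|\le1$, their second moment matrix is at most the identity. Let $\bar v$ be their average and $\xi=\bar v-\Pi\eta$. Then $\E\|\xi\|^2\le N/n$, and $\E\ip{\xi}{f}^2\le\|f\|^2/n$ for each fixed $f$. Set $\hat\eta=\bar v+\hat h=\eta+\xi+\zeta$.

For learning, let $\hat f$ and $f^*$ be the projections of $\hat\eta$ and $\eta$ on $\F$. By convexity,
\begin{equation}\label{eq:curv}
L(f)-L^*\ge\|f-f^*\|^2\quad\text{for all }f\in\F.
\end{equation}
The inequality $\|\hat f-\hat\eta\|^2\le\|f^*-\hat\eta\|^2$ shows that $\mathcal{E}=L(\hat f)-L^*$ obeys
\begin{equation*}
\mathcal{E}\le2\ip{\xi+\zeta}{\hat f-f^*}\le2\|\xi\|\sqrt{\mathcal{E}}+4\|\zeta\|_\D.
\end{equation*}
Hence $\mathcal{E}\le4\|\xi\|^2+8\|\zeta\|_\D$, which bounds $R_{n,d}$.

For estimation, let $\Phi(h)=\max_{f\in\F}\{2\ip{h}{f}-\|f\|^2\}$, so that $Q=\Phi(\eta)$. We have $|\Phi(\hat\eta)-\Phi(\eta+\xi)|\le2\|\zeta\|_\D$, and \eqref{eq:curv} gives
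\begin{equation*}
0\le\Phi(\eta+\xi)-\Phi(\eta)-2\ip{\xi}{f^*}\le\|\xi\|^2.
\end{equation*}
So $\hat L=\frac1n\sum_iY_i^2-\Phi(\hat\eta)$ attains the bound for $A_{n,d}$.

For detection, put $q=\|\Pi\eta\|^2$ and note that $Q\le q+2\|\Pi^\perp\eta\|_\D$. Thus $Q\ge\rho$ forces $q\ge\rho/2$ or $\|\Pi^\perp\eta\|_\D\ge\rho/4$. The $U$-statistic $\hat q=\frac1{n(n-1)}\sum_{i\ne j}\ip{v_i}{v_j}$ has mean $q$ and variance at most $4q/n+4N/n^2$. Reject if $\hat q\ge\rho/4$ or $\|\hat h\|_\D\ge\rho/8$. When $\rho$ is a large enough multiple of $\sqrt N/n+\omega$, the inequalities of Chebyshev and Markov give \eqref{eq:test}. (If $N\ge1$, then $n\rho$ is large, which controls the term $4q/n$. If $N=0$, then $q=\hat q=0$.)
\end{proof}

We set $V_0=\{0\}$, for which $\delta=2$ is admissible. Then for every $k\ge0$, Lemma~\ref{lmm:upper} applies to $V_k$ with
\begin{equation}\label{eq:omega}
\omega\lesssim(1+k)^{-3/4}\big(d\log(2+k)/n\big)^{1/2}.
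\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Put $z=d/\log n\ge1$, so that $\kappa-1=\log n/\log(ez)$.

For the lower bounds, we find $k\asymp\kappa$ with $\Delta_k\le n^{-2}/3200$. The function $k\mapsto2k\log(1+d/(16k))$ is increasing. At $k=\lceil10\kappa\rceil$ it is therefore at least
\begin{equation*}
20\log n\cdot\frac{\log(1+z/160)}{\log(ez)},
\end{equation*}
which is at least $10\log n$ when $z$ exceeds a universal constant $z_0$. In that case $\Delta_k\le\sqrt2n^{-10}\le n^{-2}/3200$. If $z\le z_0$, then $\kappa\asymp d$, and we take $k=Cd$ for a large universal integer $C$. This gives $\Delta_k\le C_0C^{-(\log n)/2}\le n^{-2}/3200$.

In both cases $\lambda_k\asymp d\log(1+\kappa)$, because $\kappa\le2d$. So $a_k(\lambda_k/n)^{1/2}\asymp r_{n,d}$. Moreover $\kappa^{3/2}d\log(1+\kappa)\lesssim n$. Indeed, $\kappa\lesssim1$ if $d\ge\sqrt n$, and otherwise $\kappa\le1+\log n$ suffices. Hence $a_k^2\gtrsim r_{n,d}$ and $\rho_k\asymp r_{n,d}$. Since $\rho_k\le1\le1/(n\sqrt{\Delta_k})\le1/(n\Delta_k)$, Lemma~\ref{lmm:lower} gives all the lower bounds in \eqref{eq:high}.

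For the upper bounds, take $k=\lfloor(\kappa-1)/40\rfloor\le d$. By \eqref{eq:omega}, $\omega\lesssim r_{n,d}$. If $k\ge1$, monotonicity of $k\log(2ed/k)$ on $(0,d]$ gives
\begin{equation*}
k\log(2ed/k)\le\frac{\log n}{40}\cdot\frac{\log(80ez\log(ez))}{\log(ez)}\le\frac{2+\log80}{40}\log n\le\frac{\log n}4.
\end{equation*}
So $N=\dim V_k\lesssim n^{1/4}\sqrt{\log n}$, whereas $nr_{n,d}\gtrsim n^{1/2}(\log n)^{-1/4}$. Thus $\sqrt N/n\le N/n\lesssim r_{n,d}$, and Lemma~\ref{lmm:upper} completes the proof.
\end{proof}

\section{Implications for low-dimensional inputs}

The same lemmas apply when $d\le\log n$. Now the dimension of $V_k$ grows only polynomially in $k$, and the difference between $N$ and $\sqrt N$ in Lemma~\ref{lmm:upper} affects the rate. Put
\begin{equation*}
b_d=d^{-1/4}(\log d)^{1/2},\qquad\Lambda=\Big(1+\frac{\log n}{d\log d}\Big)^{1/2}.
\end{equation*}
The factor $\Lambda$ is $O(\sqrt{\log n})$, and it is bounded when $d\log d\gtrsim\log n$.

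\begin{theorem}\label{thm:low}
If $2\le d\le\log n$, then
\begin{align}
b_d\,n^{-(d+6)/(2d+6)}&\lesssim S_{n,d}\lesssim\Lambda b_d\,n^{-(d+6)/(2d+6)},\label{eq:lowS}\\
b_d\,n^{-(d+3)/(2d+3)}&\lesssim R_{n,d}\lesssim\Lambda b_d\,n^{-(d+3)/(2d+3)},\label{eq:lowR}
\end{align}
and $R_{n,d}\lesssim A_{n,d}\asymp n^{-1/2}$. The lower bounds hold even if $Y\in\{-1,1\}$ and $\eta\in\F$.
\end{theorem}

\begin{proof}
Let $y=n^{2/(d+3)}$ for detection and $y=n^{2/(2d+3)}$ for learning. In each case the power of $n$ in the claim is $\epsilon=y^{-3/4}n^{-1/2}$. It equals $y^{d/4}/n$ for detection and $y^{d/2}/n$ for learning.

For the lower bounds take $k=\lceil Cdy\rceil$, with $C$ a universal constant so large that $\Delta_k\le y^{-d/2}/3200$. Then $a_k(\lambda_k/n)^{1/2}\asymp b_d\epsilon$. Since $y\le n^{2/5}$ and $d\le\log n$, we have $k^{3/2}\lambda_k\lesssim n$, so $\rho_k\asymp b_d\epsilon$. The other entry of the relevant minimum in Lemma~\ref{lmm:lower} is at least $\epsilon\gtrsim b_d\epsilon$. This proves the lower bounds.

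For the upper bounds, first suppose that $y\ge4C_1$, and take $k=\lfloor dy/(4C_1)\rfloor\ge d$. Then $N=\dim V_k\le2^{-d}y^{d/2}$. So $\sqrt N/n$ for detection, and $N/n$ for learning, are at most $2^{-d/2}\epsilon\lesssim b_d\epsilon$. Also $\log(2+k)\lesssim\Lambda^2\log d$, and \eqref{eq:omega} gives $\omega\lesssim\Lambda b_d\epsilon$. If instead $y<4C_1$, then $\epsilon\asymp n^{-1/2}$, and we take $k=\lfloor d/40\rfloor$. Then $\omega\lesssim b_dn^{-1/2}$ and $N\lesssim\sqrt d\,(80e)^{d/40}\le n^{1/4}\sqrt{\log n}$, so $\sqrt N/n\le N/n\lesssim b_dn^{-1/2}$. Lemma~\ref{lmm:upper} now gives \eqref{eq:lowS} and \eqref{eq:lowR}.

Finally, put $z=(\log n)/d$. Then $\Lambda^2\le1+2z$, and for learning $y^{-3/4}\le e^{-3z/7}$. So $N/n+\omega\lesssim n^{-1/2}$ for the subspace used in learning. Lemmas~\ref{lmm:lower} and \ref{lmm:upper} give the remaining claims.
\end{proof}

The exponent in \eqref{eq:lowR} agrees with \eqref{eq:fixed}. The exponent in \eqref{eq:lowS} exceeds it by $3d/((d+3)(4d+6))$, which lies between $1/(6d)$ and $3/(4d)$. Therefore, for $z=(\log n)/d\ge1$,
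\begin{equation*}
(1+2z)^{-1/2}e^{z/6}\lesssim R_{n,d}/S_{n,d}\lesssim(1+2z)^{1/2}e^{3z/4}.
\end{equation*}
Together with Theorem~\ref{thm:high}, this locates the dimension at which detection loses its advantage.

\begin{corollary}\label{cor:threshold}
Along any sequence of pairs $(n,d)$, the ratio $R_{n,d}/S_{n,d}$ tends to infinity if and only if $d/\log n\to0$.
\end{corollary}

\section{Implications for functional estimation}

The two regimes combine into one formula for $A_{n,d}$. Let $\kappa_0=\log n/\log d$. If $(\log n)^{6/5}\le d\le n$, then $\kappa\asymp\kappa_0$. If $d\le(\log n)^{6/5}$, then $\kappa_0\ge d^{5/6}/\log d$, so that $\kappa_0^{-3/2}d\log(1+\kappa_0)\lesssim1$. The same bound holds for $\kappa$ when $\log n\le d\le(\log n)^{6/5}$, since $\kappa\gtrsim\kappa_0$. Theorems~\ref{thm:high} and \ref{thm:low} thus yield the following.

\begin{corollary}\label{cor:A}
For all $2\le d\le n$,
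\begin{equation}\label{eq:A}
A_{n,d}\asymp n^{-1/2}+R_{n,d}\asymp\frac1{\sqrt n}+\Big(\frac{\log d}{\log n}\Big)^{3/4}\Big(\frac dn\log\Big(1+\frac{\log n}{\log d}\Big)\Big)^{1/2}.
\end{equation}
As $n\to\infty$, the rate $n^{-1/2}$ is attainable if and only if $d=O((\log n)^{3/2}/(\log\log n)^{5/2})$.
\end{corollary}

For the last statement, note that $\kappa_0^{-3/2}d\log(1+\kappa_0)$ has order $d(\log\log n)^{5/2}/(\log n)^{3/2}$ when $\log n\le d\le(\log n)^2$. It is bounded for smaller $d$ and diverges for larger $d$.

The same rate governs a basic problem of semiparametric inference. Suppose that we observe $(X,Y,Y')$ with $X\sim N(0,I_d)$ and $|Y|,|Y'|\le1$, and that the regression functions $\eta,\eta'$ of $Y,Y'$ on $X$ both lie in $\F$. The target is the expected conditional covariance $\E[\operatorname{Cov}(Y,Y'|X)]$. When $Y'=Y$ it equals $L^*$. Our lower bounds on $A_{n,d}$ use only laws with $\eta\in\F$, so they apply to it.

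For an upper bound, use the double machine learning estimator \cite{DML}. Learn $\eta$ and $\eta'$ from half of the sample, clip the estimates $\hat f,\hat f'$ to $[-1,1]$, and average $(Y-\hat f(X))(Y'-\hat f'(X))$ over the other half. Given the first half, the variance is $O(1/n)$ and the bias is $\ip{\hat f-\eta}{\hat f'-\eta'}$. The mean absolute value of this bias is $O(R_{\lfloor n/2\rfloor,d})$ by the Cauchy--Schwarz inequality. Halving $n$ changes \eqref{eq:A} by at most a constant factor.

\begin{corollary}\label{cor:dml}
In this model, the minimax mean absolute error for the expected conditional covariance has the order \eqref{eq:A}, and the double machine learning estimator attains it.
\end{corollary}

In fixed dimension, nets have long been known to learn nuisance functions fast enough for root-$n$ inference \cite{CW}. Corollary~\ref{cor:dml} says how large the dimension can be. Beyond that point no higher-order correction improves the rate, unlike for H\"older classes \cite{RTLV}. Related impossibility results are known for approximately sparse linear models \cite{BCNZ} and in a structure-agnostic formulation \cite{BKW}.

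\section{Implications for sigmoidal and deep nets}

When $d$ is at least a fixed power of $n$, neither the activation nor the depth affects the rate. We consider two more families of classes. For the first, replace the ReLU in \eqref{eq:dict} by a bounded Lipschitz function $\phi$ such that the functions $t\mapsto\phi(at-b)$, $|a|,|b|\le1$, span an infinite-dimensional space. The logistic function, the hyperbolic tangent and the sine all qualify. Call the resulting class $\F_\phi$. For the second, put $\F^{(1)}=\F$, and let $\F^{(H+1)}$ be the closed convex hull of $\{\pm(f)_+:f\in\F^{(H)}\}$. Then $\F^{(H)}$ is the class of ReLU nets with $H$ hidden layers and $\ell_1$ bounded incoming weights after the first layer.

\begin{theorem}\label{thm:other}
Fix $c\in(0,1)$, and define $R_{n,d}$, $S_{n,d}$ and $A_{n,d}$ with $\F_\phi$ or $\F^{(H)}$ in place of $\F$. For all large enough $n$ and $n^c\le d\le n$, each of them has order $(d/n)^{1/2}$. The constants depend only on $c$ and on $\phi$ or $H$.
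\end{theorem}

\begin{proof}
Let $Z=\sup_f|\frac1n\sum_iY_if(X_i)-\ip{\eta}{f}|$, with the supremum over the finite nets in the class. The affine functions $w\cdot x-b$ in \eqref{eq:dict} have expected Rademacher complexity at most $(\sqrt d+1)/\sqrt n$. Symmetrization and one application of the contraction inequality per layer, as in \cite{BM}, give $\E Z\lesssim(d/n)^{1/2}$. The supremum of $\frac2n\sum_iY_if(X_i)-\|f\|^2$ is within $2Z$ of $Q$, and a net attaining it to within $1/n$ has excess risk at most $4Z+1/n$. Since $Q=0$ when $\eta=0$, and $\E Y^2$ can be estimated at rate $n^{-1/2}$, all three upper bounds follow.

The members of $\D$ are nonnegative, so $\F\subset\F^{(H)}$. For laws with $\eta\in\F$, enlarging the class changes neither $L^*$ nor $Q$. The lower bounds for $\F^{(H)}$ therefore follow from Theorem~\ref{thm:high}.

For $\F_\phi$, fix $k=\lceil2/c\rceil$. By the assumption on the span, some finite combination $g$ of the functions $\phi(at-b)$ has unit norm and is orthogonal to all polynomials of degree less than $2k$. With $g_b=g$ for all $b$, parts (i) and (ii) of Lemma~\ref{lmm:profile} hold for $\F_\phi$, with $a_k$ a positive constant that depends on $\phi$ and $c$. The first bound of Lemma~\ref{lmm:corr} still holds, and for large $n$ it gives $\Delta_k\le\sqrt2(16k/d)^{2k}\le n^{-2}/3200$. The proof of Lemma~\ref{lmm:lower} then applies with $\rho=\rho_k\asymp(d/n)^{1/2}$. Its two-point bounds are not needed, because $n\rho\ge16$ for large $n$.
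\end{proof}

\section{Discussion}

For linear models, learnability can be estimated early because a quadratic statistic pays only the square root of the number of coordinates. A net can spread a weak signal over many ridge functions of high degree at little cost in norm. When $d\ge\log n$, taking the square root of the number of coordinates changes the accessible degree by only a constant factor, and so the rate is unchanged. In terms of sample size, for small accuracy $\epsilon$ no less than a fixed power of $1/d$, estimating the error of the best net takes order $d/\epsilon^2$ observations. That is as many as learning the net takes, whereas $O(\sqrt d/\epsilon+1/\epsilon^2)$ suffice for the best linear predictor.

The upper bounds use knowledge of the input distribution, and we make no claim that the procedures are computationally efficient. The lower bounds hold despite that knowledge and with unlimited computation. They do rely on the noise level being unknown, since otherwise $\E Y^2$ alone would determine $Q$ whenever $\eta\in\F$. One gap remains. When $d\log d$ is of smaller order than $\log n$, our bounds on $S_{n,d}$ and $R_{n,d}$ differ by the factor $\Lambda$. This does not affect Theorem~\ref{thm:high} or the corollaries. By analogy with Besov classes \cite{LS}, we expect the lower bounds there to be sharp.

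\end{document}
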